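\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\rms}{\rho_{\mathrm{MS}}}
\newcommand{\rma}{\rho_{\mathrm{MA}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\vec}{\mathrm{vec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{How much can model averaging improve a misspecified tensor regression?}
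\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging CANDECOMP/PARAFAC (CP) tensor regressions over ranks is known to do asymptotically as well as the best weights when every candidate rank is too small. We ask how much better these weights are than the best rank. In the normal model, if the best rank leaves a fraction $\rho$ of the signal unexplained, the best average leaves between $\rho^2$ and $\rho$. Under an isotropic design, matrices generically gain nothing, whereas tensors of each order $D\ge3$ fill this whole range. Two consecutive ranks are enough to approach $\rho^2$, for a sequence of values of $\rho$ that tends to zero as the order grows. For matrices, two ranks gain at most a factor $1+\kappa$, where $\kappa$ is the condition number of the design, and this constant is sharp. No such bound exists for $5\times5\times3$ tensors, even when $\kappa=1$.
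\end{abstract}

\section{Introduction}\label{sec1}

Images and other multidimensional arrays often serve as covariates in regression. CP tensor regression \citep{zhou2013} keeps the number of coefficients manageable by restricting the rank of the coefficient array. Since the appropriate rank is unknown, \citet{bu2025} fit several ranks and combine the fits with cross-validated weights. They call the method tensor regression model averaging (TRMA). For fixed dimensions and misspecified candidates, they prove that its Kullback--Leibler (KL) loss is asymptotically that of the best weight vector. It follows that TRMA does no worse than rank selection. Their theorem leaves open whether it does any better.

There is reason to expect that it does not. In this regime the loss is dominated by approximation error, and the candidate models are nested, so the largest rank is the best single model. With nested linear models, every average would lie in the largest model and nothing would be gained. But tensors of bounded rank do not form a convex set, and their best approximations are not obtained by adding one term at a time \citep{stegeman2010}. A fit of lower rank may therefore cancel part of the bias of a fit of higher rank. We determine how much can be cancelled.

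Averaging has been compared with selection mainly for linear least squares. \citet{peng2022}, \citet{xu2022} and \citet{gcui2026} study when nested averaging reduces the risk by a nonvanishing fraction. \citet{bcui2026} show that this fraction is at most one half, and that non-nested collections can improve the order of the risk. In the nested case the gain comes from trading bias against variance, so it disappears when the approximation error dominates. For general candidates, \citet{yu2024} bound the limiting risk of an average from below by the smallest eigenvalue of the Gram matrix of the approximation errors. That eigenvalue has to be controlled by assumption. We know of no earlier work that determines how the approximation errors of different CP ranks can be positioned relative to each other.

Our starting point is an elementary inequality: averaging can at most square the relative approximation error. The first contribution of this article is that nothing more can be said for tensors of order three or higher. Every outcome that the inequality allows is approached on open sets of coefficients, under the isotropic design used in the simulations of \citet{bu2025}. The second contribution concerns a fixed number of candidates. For matrices we bound the gain independently of the dimensions, and we find the sharp constant for two ranks. For tensors, two consecutive ranks can square the error when the order is high enough, and their gain is already unbounded in one small third-order format.

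Section \ref{sec2} describes the model and the estimator. Section \ref{sec3} states the results, and Section \ref{sec4} presents the extremal examples with two ranks. Section \ref{sec5} discusses what remains open. The proofs are in the Appendix.

\section{Model setup and estimation}\label{sec2}

\subsection{Notation and preliminaries}

Calligraphic letters denote tensors in $\bbR^{p_1\times\cdots\times p_D}$, and bold letters denote matrices and vectors. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\circ$ for the outer product, and $\m x^{\circ k}$ for an outer power. The rank of a tensor is the least number of outer products of vectors that sum to it. The set of tensors of rank at most $r$ need not be closed \citep{desilva2008}, so we work with its closure $\M_r$. This is a cone, and it is invariant under invertible linear maps of each mode. An unfolding arranges a tensor as a matrix, with some modes indexing the rows and the others indexing the columns. Every unfolding of an element of $\M_r$ has rank at most $r$.

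\subsection{The CP tensor regression model}

We observe independent and identically distributed pairs with
\[
y_i=\ip{\B_0}{\X_i}+\epsilon_i,\qquad i=1,\dots,n,
\]
where $\epsilon_i\sim N(0,\phi)$ is independent of $\X_i$. The matrix $\Sigma=\mathbb E\{\vec(\X_i)\vec(\X_i)\tp\}$ is finite and nonsingular, with condition number $\kappa$. The design is \emph{isotropic} if $\Sigma=\m I$. Put $\ip{\mathcal A}{\B}_\Sigma=\vec(\mathcal A)\tp\Sigma\,\vec(\B)$, with norm $\|\cdot\|_\Sigma$. The dimensions and the candidate ranks $r_1<\dots<r_S$ are fixed as $n\to\infty$.

A quasi-true parameter $\B^*_{(s)}$ is a minimizer of $\|\B_0-\B\|_\Sigma$ over $\B\in\M_{r_s}$. Its error is $\E_s=\B_0-\B^*_{(s)}$. For $\w$ in the unit simplex $\mathcal W$, let $\E(\w)=\sum_sw_s\E_s$. The relative approximation errors of model selection and model averaging are
\[
\rms=\min_s\frac{\|\E_s\|^2_\Sigma}{\|\B_0\|^2_\Sigma}=\frac{\|\E_S\|^2_\Sigma}{\|\B_0\|^2_\Sigma},
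\qquad
\rma=\min_{\w\in\mathcal W}\frac{\|\E(\w)\|^2_\Sigma}{\|\B_0\|^2_\Sigma}.
\]
We call $\rms/\rma$ the \emph{gain}.

\subsection{Model averaging estimation}

Let $\widehat\B_{(s)}$ be a tensor of rank at most $r_s$ whose residual sum of squares is within $o_p(n)$ of the infimum. Define $\widehat\B^{[-j]}_{(s)}$ in the same way after removing the $j$th of $J$ equal folds, where $J\ge2$ is fixed. Put $\widehat\B(\w)=\sum_sw_s\widehat\B_{(s)}$, and define $\widehat\B^{[-j]}(\w)$ likewise. In the normal model, the TRMA weight $\widehat\w$ minimizes
\[
\CV_J(\w)=\sum_{j=1}^J\ \sum_{i\text{ in fold }j}\{y_i-\ip{\widehat\B^{[-j]}(\w)}{\X_i}\}^2
\]
over $\mathcal W$, and the loss is $\KL(\w)=\phi^{-1}\sum_i\ip{\widehat\B(\w)-\B_0}{\X_i}^2$. We write $\KL_s$ for the loss of $\widehat\B_{(s)}$.

The arXiv version of \citet{bu2025} also identifies $\widehat\B(\w)$ with the CP tensor formed from the averaged factor matrices. The two differ in general, and we use the weighted sum of the fits. The distinction matters here, because an estimator of rank at most $r_S$ could not improve on $\rms$.

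\section{Asymptotic theory}\label{sec3}

\subsection{The range of the gain}

Two conditions are needed.

\begin{condition}\label{c1}
$\B_0\notin\M_{r_S}$.
\end{condition}

\begin{condition}\label{c2}
Each candidate model has a unique quasi-true parameter.
\end{condition}

\begin{remark}\label{r1}
Condition \ref{c1} says that all candidates are misspecified, so that $\rms>0$. Condition \ref{c2} holds on an open dense set of $\B_0$. Indeed, the squared distance to $\M_r$ is semialgebraic and hence differentiable on an open dense set, and where it is differentiable its gradient determines the nearest point \citep[see][]{friedland2016}.
\end{remark}

\begin{theorem}\label{thm1}
If Conditions \ref{c1}--\ref{c2} hold, then
\[
\frac{\KL(\widehat\w)}{\min_s\KL_s}\to\frac{\rma}{\rms}
\]
in probability as $n\to\infty$, and
\begin{equation}\label{square}
\rms^2\le\rma\le\rms .
\end{equation}
\end{theorem}

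Theorem \ref{thm1} identifies the gain as the asymptotic advantage of TRMA over the infeasible best choice of rank. Inequality \eqref{square} uses only the orthogonality of each fit to its own error. The same orthogonality underlies the underconfidence of averaged forecasts \citep{satopaa2015}. Since the argument ignores the nesting of the models, one might expect it to be wasteful. The next theorem shows that this depends on the order.

\begin{theorem}\label{thm2}
Let the design be isotropic.

(i) If $D=2$ and Conditions \ref{c1}--\ref{c2} hold, then $\rma=\rms$.

(ii) Let $D\ge3$, $0<x<1$, $x^2\le y\le x$ and $\varepsilon>0$. There are dimensions, candidate ranks and a nonempty open set of $\B_0$ on which Conditions \ref{c1}--\ref{c2} hold and
\[
|\rms-x|<\varepsilon,\qquad|\rma-y|<\varepsilon .
\]
\end{theorem}

Thus \eqref{square} describes the closure of the attainable set for each $D\ge3$. For instance, the best rank can miss about $10\%$ of the signal while an average misses about $1\%$. The boundary $y=x^2$ is also approached with the customary list of all ranks $1,\dots,r_S$, since inserting smaller ranks leaves $\rms$ unchanged and cannot increase $\rma$.

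\subsection{A fixed number of ranks: matrices}

The proof of Theorem \ref{thm2} uses more and more candidates as $x\to0$. We now hold their number fixed. For matrices, a correlated design makes a gain possible, but only a bounded one.

\begin{theorem}\label{thm3}
Let $D=2$, and suppose that Conditions \ref{c1}--\ref{c2} hold.

(i) If $S=2$, then $\rms/\rma\le1+\kappa$. For every $\kappa>1$, no smaller constant is valid in all dimensions, even if $r_2=r_1+1$.

(ii) For every $S$, we have $\rms/\rma\le(16S\kappa)^{2^{S+1}}$.
\end{theorem}

Neither bound involves the dimensions, the ranks or $\B_0$. We make no claim of sharpness in part (ii).

\subsection{Two consecutive ranks: tensors}

For higher orders, one additional rank-1 term can nearly reverse the error of the best approximation.

\begin{theorem}\label{thm4}
Let the design be isotropic, let $D=2k\ge6$, and put $x_k=2/\{2+\binom{2k}{k}\}$. For every $\varepsilon>0$, there are dimensions, two candidate ranks $r$ and $r+1$, and a nonempty open set of $\B_0$ on which Conditions \ref{c1}--\ref{c2} hold and
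\[
|\rms-x_k|<\varepsilon,\qquad|\rma-x_k^2|<\varepsilon .
\]
\end{theorem}

Since $x_k\to0$, neither the exponent nor the constant in the lower bound of \eqref{square} can be improved by restricting to two consecutive ranks. The order grows along this sequence. If we ask only for an unbounded gain, a single third-order format suffices.

\begin{theorem}\label{thm5}
Let the design be isotropic on $\bbR^{5\times5\times3}$, with candidate ranks $6$ and $7$. There is a constant $C$ such that, for every $\varepsilon>0$, Conditions \ref{c1}--\ref{c2} and the inequalities
\[
\rms<\varepsilon,\qquad\rma<C\rms^{4/3}
\]
hold on a nonempty open set of $\B_0$.
\end{theorem}

Hence Theorem \ref{thm3} has no counterpart for $D=3$, even with a constant that depends on the dimensions.

\section{Examples}\label{sec4}

This section describes the examples behind Theorems \ref{thm3}--\ref{thm5}. Their stated properties are verified in the Appendix.

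\subsection{A 2-D example}\label{ex2}

Let $p=2k+1$. Let $\m D_1$ and $\m D_2$ be the diagonal projectors onto the first $k$ and the last $k+1$ coordinates, and put $\m U=\m D_1-\m D_2$. For $\kappa>1$, define the design by
\begin{equation}\label{design}
\|\B\|_\Sigma^2=\|\B\|^2-\frac{\kappa-1}{\kappa p}\ip{\B}{\m U}^2
=\min_{x\in\bbR}\Big\{\|\B+x\m U\|^2+\frac{px^2}{\kappa-1}\Big\}.
\end{equation}
Its condition number is $\kappa$. Take $\B_0=\m I+\delta\m D_2$ with $\delta>0$ small. The best fit of rank $k$ is a multiple of $\m D_1$, and the best fit of rank $k+1$ is a multiple of $\m D_2$. The gain approaches $1+\kappa$ as $\delta\to0$ and then $k\to\infty$.

\subsection{A 3-D example}\label{ex3}

For a $2\times2$ matrix $\m Z$, let $\T(\m Z)\in\bbR^{5\times5\times3}$ have the slices
\[
\m I_5,\qquad
\m X=\begin{pmatrix}21&1&0&-4&-1\\1&12&0&0&-1\\0&0&8&1&0\\1&-1&0&4&0\\0&0&1&0&0\end{pmatrix},\qquad
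\m Y(\m Z)=\diag(1,0,0,\m Z).
\]
The Gershgorin discs of $\m X$ are disjoint, so $\m X$ has five distinct real eigenvalues. Both $\m I_5$ and $\m X$ are combinations of its five rank-1 spectral projectors. Since $\m Y(\m 0)$ has rank one and $\m Y(\m I_2)-\m I_5$ has rank two, we have $\T(\m 0)\in\M_6$ and $\T(\m I_2)\in\M_7$.

Let $g$ multiply the last two rows, the last two columns and the last slice each by $\delta$. The entries of $\m Z$ are then scaled by $\delta^3$, and all other entries by at least $\delta^2$. Fix a small $\eta>0$ and take
\[
\B_0=g\T\{(1-\eta)\m I_2\}=\eta\,g\T(\m 0)+(1-\eta)\,g\T(\m I_2).
\]
As $\delta\to0$, the quasi-true parameters lie within $O(\delta^4)$ of $g\T(\m 0)$ and $g\T(\m I_2)$. Each has an error of order $\delta^3$, and the weights $(\eta,1-\eta)$ cancel the leading terms.

\subsection{A higher-order example}\label{ex4}

Let $D=2k\ge6$, $q=\binom{2k}{k}$ and $\m z=(1,\mathrm i)\tp/\sqrt2$. Let $\U$ be the sum of the $q$ outer products having $k$ factors $\m z$ and $k$ factors $\bar{\m z}$. For $\zeta\in\mathbb C$, let $\N(\zeta)=\zeta\m z^{\circ D}+\bar\zeta\bar{\m z}^{\circ D}$. These two tensors are real and orthogonal, with squared norms $q$ and $2|\zeta|^2$. If $|\zeta|=1$ and $\omega_1^2,\dots,\omega_k^2$ are the $k$th roots of $\zeta$, expanding the powers gives
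\begin{equation}\label{quad}
\U+\N(\zeta)=\frac1k\sum_{j=1}^k(\omega_j\m z+\bar\omega_j\bar{\m z})^{\circ D}\in\M_k .
\end{equation}
All these tensors are best rank-$k$ approximations of $(1+2/q)\U$. Their relative error is $x_k$, and the mean of those with $\zeta=1$ and $\zeta=-1$ has relative error $x_k^2$. This is the classical cancellation between the trapezoidal and midpoint rules, which also motivates anti-Gaussian quadrature \citep{laurie1996}. To prove Theorem \ref{thm4}, we take many copies and add one rank-1 term that acts as a switch. When the rank becomes large enough to fit that term, every copy changes from $\zeta=1$ to $\zeta=-1$.

\section{Discussion}\label{sec5}

Averaging over CP ranks can reduce bias even though the models are nested. Squaring the relative error is the exact limit of this reduction. Under an isotropic design the effect is absent for matrices with unique quasi-true parameters, so any advantage of TRMA observed in that misspecified setting is a finite-sample one. The gain is measured against the candidate list, and a model of rank $r_1+\dots+r_S$ would approximate at least as well as any average. Our examples occupy open sets, but we do not claim that they are typical.

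Several questions remain. We do not know whether two ranks suffice to fill the region \eqref{square} when $D=3$, or whether the exponent $4/3$ in Theorem \ref{thm5} is the best one for that format. The sharp constant for three or more matrix ranks is also unknown. Finally, we have treated only normal responses.

\appendix
\section*{Appendix: Proofs}

For Theorems \ref{thm2}(ii), \ref{thm4} and \ref{thm5}, it suffices to find one $\B_0\notin\M_{r_S}$ at which the stated inequalities hold for every choice of quasi-true parameters. Limits of nearest points are nearest points, so these strict inequalities persist in a neighbourhood. By Remark \ref{r1}, Condition \ref{c2} holds on a nonempty open subset of that neighbourhood.

\section{Proof of Theorem \ref{thm1}}

By the law of large numbers, uniformly in $\B$,
\[
\frac1n\sum_i(y_i-\ip{\B}{\X_i})^2-\frac1n\sum_i\epsilon_i^2
=\|\B-\B_0\|_\Sigma^2+o_p(1)\,(1+\|\B-\B_0\|^2).
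\]
The same holds for averages over a fold or its complement. By Condition \ref{c2}, the fits $\widehat\B_{(s)}$ and $\widehat\B^{[-j]}_{(s)}$ converge in probability to $\B^*_{(s)}$. Therefore $n^{-1}\{\CV_J(\w)-\sum_i\epsilon_i^2\}$ and $n^{-1}\phi\KL(\w)$ both converge to $\|\E(\w)\|_\Sigma^2$, uniformly on $\mathcal W$. This gives the limit.

Since $\M_{r_s}$ is a cone, $\ip{\E_s}{\B^*_{(s)}}_\Sigma=0$. Hence
\[
\|\E(\w)\|_\Sigma\|\B_0\|_\Sigma\ge\ip{\E(\w)}{\B_0}_\Sigma=\sum_sw_s\|\E_s\|^2_\Sigma\ge\rms\|\B_0\|_\Sigma^2 ,
\]
which is the lower bound in \eqref{square}. The upper bound follows by taking $w_S=1$. \qed

\section{Proof of Theorem \ref{thm2}}

For (i), the Eckart--Young theorem and Condition \ref{c2} show that the quasi-true parameters are truncations of one singular value decomposition. Every average of them has rank at most $r_S$, so $\rma=\rms$.

For (ii), fix integers $1\le a<h\le m$ and $k\ge2^{m+1}$. Partition $\{1,\dots,p\}$ into blocks $K_1,\dots,K_m$ of sizes $k_l=k+2^l$, where $p=\sum_lk_l$. Distinct unions of blocks have distinct sizes. Let $\m 1_l$ be the indicator vector of $K_l$, and put $\m a_i=\m e_i+\m 1_l$ for $i\in K_l$, where $\m e_i$ is the $i$th coordinate vector. The matrix $\m A=[\m a_1,\dots,\m a_p]$ is symmetric and positive definite.

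\medskip\noindent\emph{Step 1: a tensor with many best approximations.}
Choose linearly independent unit vectors $\m c_1,\dots,\m c_p\in\bbR^p$ whose inner products are so close to one that the matrix with entries $(\m A^{-2})_{ij}/(\m c_i\tp\m c_j)^{D-2}$ is positive definite. Let $\m b_1,\dots,\m b_p\in\bbR^p$ have this Gram matrix, and put
\[
\T=\sum_{i=1}^p\m a_i\circ\m b_i\circ\m c_i^{\circ(D-2)} .
\]
The rows of its mode-1 unfolding have Gram matrix $\m A\m A^{-2}\m A=\m I$. Write $\m P\T$ for the action of a matrix $\m P$ on the first mode.

By the Eckart--Young theorem, every $\B\in\M_r$ satisfies $\|\T-\B\|^2\ge p-r$. Equality holds exactly when $\B=\m P\T$ for an orthogonal projector $\m P$ of rank $r$. The $\m b_i$ are linearly independent, as are the $\m c_i$, and $D\ge3$. The rank of the mode-2 unfolding of $\m P\T$ is therefore the number of nonzero vectors $\m P\m a_i$. It follows that $\m P\T\in\M_r$ exactly when $\m P$ annihilates $p-r$ of the $\m a_i$. Thus the best approximations are
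\[
\B_\Omega=\T-\m Q_\Omega\T,\qquad|\Omega|=p-r,
\]
where $\m Q_\Omega$ is the orthogonal projector onto $\mathrm{span}\{\m a_i:i\in\Omega\}$.

\medskip\noindent\emph{Step 2: breaking the ties.}
Let $\m H=\sum_l\{\m 1_l\m 1_l\tp-\diag(\m 1_l)\}/k_l$ and $\B_0=\T+\delta\m H\T$, with $\delta>0$. Let $\B$ be a point of $\M_r$ nearest to $\B_0$. For every $\Omega$ of size $p-r$, we have $\|\B_0-\B\|\le\|\B_0-\B_\Omega\|$ and $\|\T-\B\|\ge\|\T-\B_\Omega\|$. Subtracting the squares gives
\[
\ip{\m H\T}{\T-\B}\le\ip{\m H\T}{\T-\B_\Omega}=\tr(\m H\m Q_\Omega).
\]
As $\delta\to0$, every limit point of $\B$ is therefore a $\B_\Omega$ that minimizes
\[
\tr(\m H\m Q_\Omega)=\sum_l\big(\|\m Q_\Omega\m 1_l\|^2-|\Omega\cap K_l|\big)/k_l .
\]
The $l$th term vanishes if $j=|\Omega\cap K_l|$ is $0$ or $k_l$. Otherwise it is positive, because $\m v=\sum_{i\in\Omega\cap K_l}\m a_i$ gives
\[
\|\m Q_\Omega\m 1_l\|^2\ge\frac{(\m v\tp\m 1_l)^2}{\|\m v\|^2}=\frac{j(k_l+1)^2}{1+j(k_l+2)}>j .
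\]
So if $p-r$ is the size of a union of blocks, that union is the only minimizer.

\medskip\noindent\emph{Step 3: the candidate ranks.}
Use the ranks $p-\sum_{l\in\Lambda}k_l$, where $\Lambda$ runs over the $a$-element subsets of $\{1,\dots,h\}$. Index the weights by $\Lambda$. By Step 2, as $\delta\to0$,
\[
\frac{\|\E(\w)\|^2}{\|\B_0\|^2}\to\sum_{l=1}^h\frac{k_l}{p}\,t_l^2,\qquad t_l=\sum_{\Lambda\ni l}w_\Lambda,
\]
uniformly in $\w$. The $t_l$ sum to $a$, and equal weights make them all equal. Letting $k\to\infty$ makes $k_l/p\to1/m$, so $(\rms,\rma)$ approaches $(a/m,\,a^2/(hm))$. These pairs are dense in $\{(x,y):0<x<1,\ x^2\le y\le x\}$. \qed

\section{Proof of Theorem \ref{thm3}}

Write $\m B_s=\B^*_{(s)}$. The matrix $(\m I+t\m M)\m B_s(\m I+t\m M')$ has rank at most $r_s$. Differentiating its loss at $t=0$ gives
\begin{equation}\label{foc}
\ip{\E_s}{\m M\m B_s+\m B_s\m M'}_\Sigma=0\qquad\text{for all }\m M,\m M'.
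\end{equation}

\noindent\emph{The bound in (i).}
Let $\m P$ be the orthogonal projector onto the column space of $\m B_1$. The matrix $\m P\m B_2$ has both the form $\m M\m B_2$ and the form $\m B_1\m M'$. Put $\m Z=\B_0-\m P\m B_2$ and $\m F_s=\m B_s-\m P\m B_2$. By \eqref{foc}, $\m Z=\m F_s+\E_s$ is a $\Sigma$-orthogonal decomposition for $s=1,2$. Moreover, $\m F_1=\m P(\m B_1-\m B_2)$ and $\m F_2=(\m I-\m P)\m B_2$ are Frobenius-orthogonal.

Let $\gamma=(\kappa-1)/(\kappa+1)$, and measure angles in the $\Sigma$ inner product. We claim that $\cos\angle(\E_1,\E_2)\ge-\gamma$. If $\m F_1=\m 0$, then $\ip{\E_1}{\E_2}_\Sigma=\ip{\m Z}{\E_2}_\Sigma\ge0$, and similarly if $\m F_2=\m 0$. Otherwise let $\m V_s=\m F_s/\|\m F_s\|_\Sigma$. From $\|\m V_1+\m V_2\|=\|\m V_1-\m V_2\|$ we get $\|\m V_1+\m V_2\|_\Sigma^2\le\kappa\|\m V_1-\m V_2\|_\Sigma^2$. This is Wielandt's inequality $\cos\angle(\m F_1,\m F_2)\le\gamma$. The claim now follows from
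\[
\angle(\E_1,\E_2)\le\sum_{s=1}^2\angle(\E_s,\m Z)=\pi-\sum_{s=1}^2\angle(\m F_s,\m Z)\le\pi-\angle(\m F_1,\m F_2).
\]
With $a_s=w_s\|\E_s\|_\Sigma$, we conclude that
\[
\|\E(\w)\|^2_\Sigma\ge a_1^2+a_2^2-2\gamma a_1a_2\ge\frac{1-\gamma}{2}(a_1+a_2)^2\ge\frac{\|\E_2\|_\Sigma^2}{1+\kappa}.
\]

\noindent\emph{Sharpness in (i).}
Use the example of Section \ref{ex2}. By \eqref{design}, a best fit of rank $r$ is a best Frobenius approximation of $\B_0+x\m U$. Here $x$ minimizes $f_r(x)+px^2/(\kappa-1)$, and $f_r(x)$ is the sum of the $p-r$ smallest squared singular values of $\B_0+x\m U$. For $\delta=0$ and $x\ge0$,
\[
f_k(x)=(k+1)(1-x)^2,\qquad f_k(-x)=f_k(x)+4x,\qquad f_{k+1}(\pm x)=k(1-x)^2 .
\]
For rank $k$ there is thus a single minimizer $t_1>0$. For rank $k+1$ there are two, $\pm t_2$, with $t_2>0$. A small $\delta>0$ raises $f_{k+1}$ near $t_2$ and leaves it unchanged near $-t_2$. The objective for rank $k$ remains strictly convex near $t_1$. Both quasi-true parameters are therefore unique, and they tend to $(1+t_1)\m D_1$ and $(1+t_2)\m D_2$ as $\delta\to0$.

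As $k\to\infty$, both $t_1$ and $t_2$ tend to $\gamma$, which minimizes $(1-x)^2/2+x^2/(\kappa-1)$ with value $1/(1+\kappa)$. Hence $\|\E_2\|_\Sigma^2/p\to1/(1+\kappa)$. The entries of the diagonal matrix $(\E_1+\E_2)/2$ tend to $(1-\gamma)/2=1/(1+\kappa)$, and $\|\cdot\|_\Sigma\le\|\cdot\|$. So the gain tends to $1+\kappa$.

\medskip\noindent\emph{Part (ii).}
Rescale so that $\m I\preceq\Sigma\preceq\kappa\m I$. Fix $\w$, and put $\tau_s=\|\E_s\|_\Sigma$ and $a_s=w_s\tau_s$. Rescale $\B_0$ so that $\sum_sa_s=1$. Then $\tau_1\ge\dots\ge\tau_S$ and $\tau_S\le1$.

Let $\m P_s$ and $\m Q_s$ project onto the orthogonal complements of the column and row spaces of $\m B_s$. Define $\m G_s$ by $\vec(\m G_s)=\Sigma\,\vec(\E_s)$, so that $\|\m G_s\|\le\sqrt\kappa\,\tau_s$. By \eqref{foc}, $\m G_s=\m P_s\m G_s\m Q_s$ and $\ip{\B_0}{\m G_s}=\tau_s^2$. Also $\|\m P_s\B_0\|=\|\m P_s\E_s\|\le\tau_s$, and likewise $\|\B_0\m Q_s\|\le\tau_s$.

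Fix $j$ and $t>0$. Put $\m R=\sum_{s\ge j}\m P_s$ and $\m R'=\sum_{s\ge j}\m Q_s$. Then $\|\m R^{1/2}\B_0\|$ and $\|\B_0\m R'^{1/2}\|$ are at most $\sqrt S\tau_j$. Let $\m F$ and $\m F'$ be the spectral projectors of $\m R$ and $\m R'$ for eigenvalues below $t^2$. The matrix
\[
\m Z=\B_0-\m F\B_0\m F'=(\m I-\m F)\B_0+\m F\B_0(\m I-\m F')
\]
satisfies $\|\m Z\|\le2\sqrt S\tau_j/t$. For $s\ge j$, we have $\m P_s\preceq\m R$ and $\m Q_s\preceq\m R'$. Hence $\|\m P_s\m F\B_0\|\le\sqrt S\tau_j$, and $\m F'\m Q_s$ has operator norm at most $t$. It follows that $\ip{\m Z}{\m G_s}\ge\tau_s^2-t\sqrt{S\kappa}\,\tau_j\tau_s$ for $s\ge j$. With $u_j=\|\E(\w)\|_\Sigma+\sum_{s<j}a_s$, we obtain
\[
\tau_j\big(a_j-t\sqrt{S\kappa}\big)\le\Big\langle\m Z,\sum_{s\ge j}w_s\E_s\Big\rangle_\Sigma\le\frac{2\sqrt{S\kappa}\,\tau_ju_j}{t}.
\]
Optimizing over $t$ gives $u_{j+1}-u_j=a_j\le\sqrt{8S\kappa u_j}$. Let $c=16S\kappa$ and $v_j=\min(u_j,1)/c$. Then $v_{j+1}^2\le v_j$ and $v_{S+1}=1/c$. Therefore $\|\E(\w)\|_\Sigma=u_1\ge c^{-2^S}\ge c^{-2^S}\tau_S$. \qed

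\section{Proof of Theorem \ref{thm4}}

We use the notation of Section \ref{ex4}. Split $\bbR^{2m+1}$ into $m$ orthogonal planes and a unit vector $\m f$ orthogonal to them. Let $\m z_l$, $\U_l$ and $\N_l$ be the copies of $\m z$, $\U$ and $\N$ in the $l$th plane. For $\boldsymbol\zeta\in\mathbb C^m$ and real $\iota$, put
\[
\T=\Big(1+\frac2q\Big)\sum_l\U_l+2\m f^{\circ D},\qquad
\B(\boldsymbol\zeta,\iota)=\sum_l\{\U_l+\N_l(\zeta_l)\}+2\iota\m f^{\circ D}.
\]
The candidate ranks are $r=mk+\iota$ with $\iota\in\{0,1\}$. By \eqref{quad}, the torus $\mathbb T_\iota=\{\B(\boldsymbol\zeta,\iota):|\zeta_l|=1\text{ for all }l\}$ lies in $\M_r$. Constants below may depend on $m$ and $k$.

\medskip\noindent\emph{Step 1: the best approximations of $\T$.}
For each set $I$ of $k$ modes, let $\mathcal M_I$ be obtained from $\sum_l\U_l+2\m f^{\circ D}$ by doubling, in each $\U_l$, the two terms whose factors are constant on $I$. The mean of the $q$ tensors $\mathcal M_I$ is $\T$. Hence
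\begin{equation}\label{mean}
\|\T-\B\|^2=\frac1q\sum_I\|\mathcal M_I-\B\|^2+\text{a constant}.
\end{equation}

Unfold along $I$. Let $\m u_j$ be the sum of the $k$-fold products with $j$ factors $\m z$ and $k-j$ factors $\bar{\m z}$. Then $\U$ unfolds to $\sum_{j=0}^k\m u_j\bar{\m u}_j\tp$, whose nonzero eigenvalues are $\binom kj$. So $\mathcal M_I$ unfolds to a real symmetric matrix $\m M$ with $m(k-1)$ eigenvalues at least $3$, with $2m+1$ eigenvalues equal to $2$, and with all others zero. Let $\m P_>$, $\m\Pi$ and $\m P_0$ be the corresponding spectral projectors. The complexified range of $\m\Pi$ is spanned by the $\m z_l^{\circ k}$, the $\bar{\m z}_l^{\circ k}$ and $\m f^{\circ k}$.

The tensor $\B(\boldsymbol\zeta,\iota)$ unfolds to $\m P_>\m M$ plus a symmetric matrix on the range of $\m\Pi$ with eigenvalues
\begin{equation}\label{eig}
1\pm|\zeta_1|,\ \dots,\ 1\pm|\zeta_m|,\ 2\iota .
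\end{equation}
By the Eckart--Young theorem, each point of $\mathbb T_\iota$ minimizes every term of \eqref{mean} over $\M_r$.

Now let $\B\in\M_r$ exceed the minimum of \eqref{mean} by a small amount $\nu^2\ge0$. We show that
\begin{equation}\label{growth}
\mathrm{dist}(\B,\mathbb T_\iota)=O(\nu).
\end{equation}
Let $\m B$ be its unfolding along $I$, and let $\m P$ be an orthogonal projector of rank $r$ with $\m P\m B=\m B$. Since $\|\m M-\m B\|^2=\|\m M\|^2-\tr(\m P\m M^2)+\|\m P\m M-\m B\|^2$, this term exceeds its minimum by at least
\[
5\|(\m I-\m P)\m P_>\|^2+4\|\m P\m P_0\|^2+\|\m P\m M-\m B\|^2 .
\]
Therefore $\m P=\m P_>+\m\Pi\m P\m\Pi+O(\nu)$ and $\m B=\m P_>\m M+2\m\Pi\m P\m\Pi+O(\nu)$. Up to $O(\nu)$, the matrix $2\m\Pi\m P\m\Pi$ has $m+\iota$ eigenvalues equal to $2$ and all others zero.

Use coordinates in the basis $\m z_l,\bar{\m z}_l,\m f$. We have shown that $\B-\sum_l\U_l$ is $O(\nu)$ in every coordinate whose multi-index is not constant on both $I$ and its complement. This holds for every $I$, so only the constant multi-indices remain. Thus $\B=\B(\boldsymbol\zeta,\iota')+O(\nu)$ for some $\boldsymbol\zeta$ and $\iota'$. Comparison with \eqref{eig} gives $|\zeta_l|=1+O(\nu)$ and $\iota'=\iota+O(\nu)$, which proves \eqref{growth}.

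\medskip\noindent\emph{Step 2: the switch.}
Let $\m a=\sum_l(\m z_l+\bar{\m z}_l)$, and let $g$ apply $\m I+\delta\m a\m f\tp$ to every mode. Take
\[
\B_0=g\T-\delta^{D+1}\sum_l\N_l(1),
\]
and write the candidates as $g\B$ with $\B\in\M_r$. By Step 1, the minimizing $\B$ approaches $\mathbb T_\iota$ as $\delta\to0$. For $\B\in\M_r$ near $\mathbb T_\iota$, let $\B(\boldsymbol\zeta,\iota)$ be a nearest point of $\mathbb T_\iota$, and put $\V=\B-\B(\boldsymbol\zeta,\iota)$ and $t=\|\V\|$. Let
\[
\R=\T-\B(\boldsymbol\zeta,\iota)=\R_1+2(1-\iota)\m f^{\circ D},\qquad
\R_1=\sum_l\{2\U_l/q-\N_l(\zeta_l)\}.
\]
We claim that, uniformly in $\boldsymbol\zeta$,
\begin{equation}\label{cross}
\ip{g\tp g\R-\R}{\V}=O(\delta t^2+\delta^{D-1}t).
\end{equation}

Along any $I$, the unfolding of $\B(\boldsymbol\zeta,\iota)$ is symmetric of rank exactly $r$, with nonzero eigenvalues at least $2$. The unfolding of $\B$ has rank at most $r$, so its Schur complement vanishes. Hence the unfolding $\m V$ of $\V$ satisfies
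\begin{equation}\label{schur}
\m x\tp\m V\m x'=O(t^2)
\end{equation}
for all unit null vectors $\m x,\m x'$ of the unfolding of $\B(\boldsymbol\zeta,\iota)$.

Say that an entry has degree $d$ if exactly $d$ of its indices are $\m f$. If $2\le d\le D-2$, we can choose $I$ so that the row index and the column index each contain both $\m f$ and another index. The corresponding basis vectors are null vectors, so these entries of $\V$ are $O(t^2)$. When $\iota=0$ it is enough to have $\m f$ on each side, and the same bound holds for all $d\ge2$.

We have $g\R_1=\R_1$. The tensor $g\tp\R_1-\R_1$ has no part of degree zero, and its part of degree $d$ is $O(\delta^d)$. Degrees $2,\dots,D-2$ contribute $O(\delta t^2)$ to \eqref{cross}, and degrees $D-1$ and $D$ contribute $O(\delta^{D-1}t)$. For degree one, note that $\R_1$ is the mean of the tensors $\mathcal M_I-\B(\boldsymbol\zeta,1)$. Along $I$, such a tensor unfolds to $2\sum_l\m v_l\m v_l\tp$, where the $\m v_l$ are null vectors not involving $\m f$. The degree-one part of its image under $g\tp$ is $2\delta\sum_l\{\m v_l'\m v_l\tp+\m v_l(\m v_l')\tp\}$, where $\m v_l'$ is bounded and has exactly one index $\m f$. Each $\m v'_l$ is again a null vector, so this part contributes $O(\delta t^2)$ by \eqref{schur}.

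When $\iota=0$ there is also the term $2(g\tp g\m f^{\circ D}-\m f^{\circ D})$. It is $O(\delta)$, and its parts of degree zero and one are $O(\delta^{D-1})$. This completes the proof of \eqref{cross}.

Now expand the loss, using $\T-\B=\R-\V$, \eqref{cross} and
\[
\ip{\N_l(\zeta)}{\m a^{\circ D}}=\ip{\N_l(\zeta)}{\N_l(1)}=2\,\mathrm{Re}\,\zeta .
\]
For a number $c_{\delta,\iota}$ not depending on $\B$,
\[
\|\B_0-g\B\|^2=c_{\delta,\iota}+\nu^2+\{4\delta^{D+1}-8(1-\iota)\delta^D\}\sum_l\mathrm{Re}\,\zeta_l+O(\delta t^2+\delta^{D-1}t).
\]
By \eqref{growth}, the sum of $\nu^2$ and the remainder is at least $-C\delta^{2D-2}$ for small $\delta$. This sum vanishes on $\mathbb T_\iota$, and $2D-2>D+1$. So at a minimizer, all $\zeta_l\to1$ if $\iota=0$, and all $\zeta_l\to-1$ if $\iota=1$.

\medskip\noindent\emph{Step 3: the errors.}
As $\delta\to0$, Step 2 gives
\[
\|\B_0\|^2\to\frac{m(q+2)^2}{q}+4,\qquad
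\|\E_2\|^2\to\frac{2m(q+2)}{q},\qquad
\Big\|\frac{\E_1+\E_2}{2}\Big\|^2\to\frac{4m}{q}+1 .
\]
Letting $m\to\infty$ yields $\rms\to x_k$ and $\limsup\rma\le x_k^2$. The matching lower bound is \eqref{square}, whose proof does not use uniqueness. \qed

\section{Proof of Theorem \ref{thm5}}

We use the following theorem of \citet{strassen1983}. If a $p\times p\times3$ tensor in $\M_r$ has slices $\m S_1,\m S_2,\m S_3$ with $\m S_1$ invertible, then
\begin{equation}\label{str}
\mathrm{rank}(\m S_3\m S_1^{-1}\m S_2-\m S_2\m S_1^{-1}\m S_3)\le2(r-p).
\end{equation}

In the notation of Section \ref{ex3}, write a quasi-true parameter as $g\{\T(\m Z)+\V\}$, where $\V$ vanishes in the four positions of $\m Z$. Put $\omega=\delta^{-3}\|g\V\|$, so that $\|\V\|\le\delta\omega$. The squared distance to $\B_0$ is
\[
\delta^6\{\|\m Z-(1-\eta)\m I_2\|^2+\omega^2\}.
\]
Since $g\T(\m 0)$ is a competitor for both ranks, $\m Z$ and $\omega$ are bounded uniformly in $\delta,\eta\in(0,1)$. For small $\delta$, the matrix in \eqref{str} for $\T(\m Z)+\V$ is therefore $\m C(\m Z)+O(\delta\omega)$, where $\m C(\m Z)=\m Y(\m Z)\m X-\m X\m Y(\m Z)$ equals
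\[
\begin{pmatrix}
0&1&0&4z_{11}+z_{21}-4&4z_{12}+z_{22}-1\\
-1&0&0&z_{21}&z_{22}\\
0&0&0&-z_{11}&-z_{12}\\
z_{11}-1&-z_{11}&z_{12}&0&-4z_{12}\\
z_{21}&-z_{21}&z_{22}&4z_{21}&0
\end{pmatrix}.
\]

\noindent\emph{Rank 6.}
The minor of $\m C(\m Z)$ on rows $1,2,3$ and columns $1,2,4$ is $-z_{11}$. The minor on rows $1,2,5$ and columns $1,2,3$ is $z_{22}$. By \eqref{str}, both are $O(\delta\omega)$. Comparison with $g\T(\m 0)$ gives
\[
\|\m Z\|^2+\omega^2\le2(1-\eta)\tr\m Z=O(\delta\omega).
\]
Hence $\omega$ and $\|\m Z\|$ are $O(\delta)$, and $\B^*_{(1)}=g\T(\m 0)+O(\delta^4)$.

\medskip\noindent\emph{Rank 7.}
The matrix $\m C(\m I_2)$ has rank four, with left null vector $\m e_1+\m e_4$ and right null vector $\m e_1+\m e_5$. Moreover,
\[
(\m e_1+\m e_4)\tp\m C(\m Z)(\m e_1+\m e_5)=\tr(\m Z-\m I_2).
\]
So $\det\m C(\m Z)=c\tr(\m Z-\m I_2)+O(\|\m Z-\m I_2\|^2)$ on bounded sets, with $c\ne0$. By \eqref{str}, this determinant is $O(\delta\omega)$. There is thus a constant $C_1\ge1$, free of $\eta$ and $\delta$, such that
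\[
|\tr(\m Z-\m I_2)|\le C_1(\|\m Z-\m I_2\|^2+\delta\omega).
\]
Fix $\eta=1/(4C_1)$. Comparison with $g\T(\m I_2)$ gives
\[
\|\m Z-\m I_2\|^2+\omega^2\le-2\eta\tr(\m Z-\m I_2)\le\tfrac12(\|\m Z-\m I_2\|^2+\delta\omega).
\]
Hence $\omega$ and $\|\m Z-\m I_2\|$ are $O(\delta)$, and $\B^*_{(2)}=g\T(\m I_2)+O(\delta^4)$.

It follows that $\|\E_2\|=\sqrt2\,\eta\delta^3+O(\delta^4)$, while $\eta\E_1+(1-\eta)\E_2=O(\delta^4)$. Since $\|\B_0\|$ has a positive limit as $\delta\to0$, the error $\rms$ has exact order $\delta^6$ and $\rma=O(\delta^8)$. \qed

\begin{thebibliography}{}

\bibitem[Bu et~al.(2025)]{bu2025}
Bu, Q., Liang, H., Zhang, X., and Zou, J. (2025).
Improving tensor regression by optimal model averaging.
{\em Journal of the American Statistical Association}, 120:1115--1126. arXiv:2311.13412.

\bibitem[B.~Cui and Yang(2026)]{bcui2026}
Cui, B. and Yang, Y. (2026).
Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction.
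arXiv:2611.40981.

\bibitem[G.~Cui and Yang(2026)]{gcui2026}
Cui, G. and Yang, Y. (2026).
Model selection and averaging: signal strength, ordering, and oracle risks.
arXiv:2611.29189.

\bibitem[de Silva and Lim(2008)]{desilva2008}
de Silva, V. and Lim, L.-H. (2008).
Tensor rank and the ill-posedness of the best low-rank approximation problem.
{\em SIAM Journal on Matrix Analysis and Applications}, 30(3):1084--1127.

\bibitem[Friedland and Stawiska(2016)]{friedland2016}
Friedland, S. and Stawiska, M. (2016).
Some approximation problems in semi-algebraic geometry.
{\em Banach Center Publications}, 107.

\bibitem[Laurie(1996)]{laurie1996}
Laurie, D.~P. (1996).
Anti-Gaussian quadrature formulas.
{\em Mathematics of Computation}, 65(214):739--747.

\bibitem[Peng and Yang(2022)]{peng2022}
Peng, J. and Yang, Y. (2022).
On improvability of model selection by model averaging.
{\em Journal of Econometrics}, 229(2):246--262.

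\bibitem[Satop\"a\"a and Ungar(2015)]{satopaa2015}
Satop\"a\"a, V.~A. and Ungar, L.~H. (2015).
Combining and extremizing real-valued forecasts.
arXiv:1506.06405.

\bibitem[Stegeman and Comon(2010)]{stegeman2010}
Stegeman, A. and Comon, P. (2010).
Subtracting a best rank-1 approximation may increase tensor rank.
{\em Linear Algebra and its Applications}, 433(7):1276--1300.

\bibitem[Strassen(1983)]{strassen1983}
Strassen, V. (1983).
Rank and optimal computation of generic tensors.
{\em Linear Algebra and its Applications}, 52/53:645--685.

\bibitem[Xu and Zhang(2022)]{xu2022}
Xu, W. and Zhang, X. (2022).
From model selection to model averaging: a comparison for nested linear models.
arXiv:2202.11978.

\bibitem[Yu et~al.(2024)]{yu2024}
Yu, D., Zhang, X., and Liang, H. (2024).
Unified optimal model averaging with a general loss function based on cross-validation.
arXiv:2412.09804.

\bibitem[Zhou et~al.(2013)]{zhou2013}
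Zhou, H., Li, L., and Zhu, H. (2013).
Tensor regression with applications in neuroimaging data analysis.
{\em Journal of the American Statistical Association}, 108(502):540--552.

\end{thebibliography}

\end{document}
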